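\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\msc}{\mathsf{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lc}{lc}

\begin{document}

\title[Worst-case ambiguity of individual parameters]{Worst-case ambiguity of individual parameters in linear compartmental models with one input and one output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parameter of a linear compartmental model is locally identifiable if noiseless data narrow it down to a finite list of values. Clemens \emph{et al.}\ studied when this list has more than one entry for mammillary models. With input and output in the central compartment and no leaks, each of the $2n-2$ parameters of the $n$-compartment mammillary model has $n-1$ possible values. We determine, up to an exponential factor, how long the lists can be for other graphs. In a strongly connected model with one input, one output, and no leaks, B\'ezout's inequality allows a locally identifiable parameter at most $((n-1)!)^2$ values for generic data. For every $n\ge14$, we construct such a model, locally identifiable and without symmetries, in which \emph{every} parameter has at least $((n-1)!)^2/81^n$ values. These values occur simultaneously, with all rates positive, for a nonempty open set of data.
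\end{abstract}

\maketitle

\section{Introduction}

Linear compartmental models describe the movement of a drug, tracer, or nutrient among a number of pools. The transfer rates are usually inferred by feeding one compartment and observing one compartment. Even without noise, such an experiment may determine a rate only up to a finite list of candidates. A parameter for which this list can have several entries is called \emph{SLING}, for ``structurally locally identifiable but not globally''~\cite{BV}.

Our starting point is the work of Clemens, Martinez, Shiu, Thompson, and Warren~\cite{CMSTW}, who found all SLING parameters of the identifiable mammillary (star-shaped) models with one input, one output, and no leaks. Most of these parameters are SLING because a symmetry of the star exchanges them with other parameters. The exception, when the input is central and the output is peripheral, is the rate from the output back to the center. This rate is a root of a polynomial of degree $n-1$ with identifiable coefficients, where $n$ is the number of compartments~\cite[Proposition~3.11]{CMSTW}. Both mechanisms produce short lists, and so it is natural to ask how much of this picture survives for other graphs.
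\begin{enumerate}[label=(\textbf{Q\arabic*})]
\item How many values can a SLING parameter of an $n$-compartment model take?
\item Is the answer much smaller if we insist on positive rates, exclude symmetries, and ask only about the \emph{best}-determined parameter of the model?
\end{enumerate}

For strongly connected models with one input and one output, we show that the answer to~(\textbf{Q1}) is $(n!)^2$ up to a factor $e^{O(n)}$, and that at this level of precision the answer to~(\textbf{Q2}) is no (Theorem~\ref{thm:main}). Our extremal models have $2n-2$ edges, as mammillary models do, and they have no leaks and no symmetries. For an open set of data they admit at least $((n-1)!)^2/81^n$ positive solutions, \emph{no two of which agree in any coordinate}. The construction gives large numbers already for moderate $n$. Every rate takes more than $10^6$ values when $n=22$, and more than $10^{26}$ values when $n=38$.

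The closest earlier results count whole parameter vectors. This count is the \emph{identifiability degree} of Gross, Meshkat, and Shiu~\cite{GMS}; see also~\cite[Question~5.3]{MS}. With input, output, and leak in compartment~$1$, it equals $(n-1)!$ for mammillary models~\cite{CLR} and for cycle models~\cite{GMS}. Related inverse problems for Markov chains are studied in~\cite{RGS,RBW}, and a degree for individual parameters is considered in~\cite{HK}. A large identifiability degree, however, says little about any one parameter: a set of $((n-1)!)^2$ points in $\R^{2n-2}$ may have only $n-1$ values in each coordinate. We know of no published family with one input and one output in which even a single locally identifiable parameter is shown to take more than $n!$ values.

The proof has two parts. First we build an acyclic network recursively, distributing the poles and zeros of a transfer function between its two halves. An edge crossing from one half to the other makes all of these choices visible from a single vertex. Then we add a bounded number of compartments which transmit the choices from that vertex to every rate. Several of the tools are borrowed. Obtaining positive solutions from a hierarchy of small parameters is in the spirit of Viro's patchworking~\cite{Viro}. Rescaling compartments and attaching ears were used to study identifiability in~\cite{MSu} and~\cite{BD}, respectively.

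Section~\ref{sec:background} collects definitions and standard facts. Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:discussion} describes what remains open.

\section{Background}\label{sec:background}

\subsection{Linear compartmental models}

We follow the conventions of~\cite{CMSTW}. A \textbf{model} consists of a directed graph on $n$ compartments, an input compartment, an output compartment, and a set of leak compartments. All models in this article are strongly connected. An edge $e=(i\to j)$ has a rate parameter $k_e=k_{ji}$, and each leak also has a rate parameter. Let $a_i$ be the sum of the rates leaving $i$. The \textbf{compartmental matrix} $A$ has entries $A_{ii}=-a_i$, entries $A_{ji}=k_{ji}$ for edges $i\to j$, and zeros elsewhere. An \textbf{automorphism} of a model is an automorphism of the graph that preserves the input, the output, and the set of leaks.

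With input in $j$ and output in $i$, the \textbf{input-output equation}~\cite{MSE} is
\[
\det(sI-A)\,y_i~=~(-1)^{i+j}\det\big((sI-A)^{j,i}\big)\,u_j .
\]
Here $s=d/dt$, and the superscript deletes row $j$ and column $i$. The \textbf{coefficient map} $\msc$ sends a parameter vector to the coefficients of this equation.

\subsection{Identifiability of parameters}

The \textbf{values} of a parameter at a real parameter vector $k^*$ are the values that it takes on the real fiber $\msc^{-1}(\msc(k^*))$. The parameter is \textbf{generically locally identifiable} if it has finitely many values at almost every $k^*$, and \textbf{generically globally identifiable} if it has one value at almost every $k^*$. It is \textbf{SLING} if it has the first property but not the second.

\subsection{Centered models}

\begin{definition}
An $n$-compartment model is \textbf{centered} if it has $2n-2$ edges, no leaks, and input and output in the same compartment $o$, called the \textbf{center}.
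\end{definition}

For a centered model, define rational functions $T_v(s)$ and $H(s)$ by
\begin{equation}\label{eq:T}
T_o=1,\qquad (s+a_v)T_v=\sum_{v\to j}k_{jv}T_j\quad(v\ne o),\qquad H=\sum_{o\to j}k_{jo}T_j .
\end{equation}
The linear system for the $T_v$ has determinant $D:=\det((sI-A)^{o,o})$, which is monic of degree $n-1$. By Cramer's rule,
\[
T_v=S_v/D\quad(v\neq o)\qquad\text{and}\qquad H=N/D
\]
for polynomials $S_v$ and $N$ of degree at most $n-2$. Taking a Schur complement gives
\begin{equation}\label{eq:schur}
\det(sI-A)=(s+a_o)D-N .
\end{equation}
We call $(D,N)$ the \textbf{data}. It has $2n-2$ free coefficients, and $J(k)$ denotes their square Jacobian matrix with respect to the parameters. We write $D(k)$, $N(k)$, or $N(k;s)$ when the parameter vector needs to be shown; $D(0)$ and $N(0)$ always mean evaluation at $s=0$.

By~\eqref{eq:schur}, $-N$ is the remainder of $\det(sI-A)$ on division by $D$. So the data are polynomial functions of $\msc$. Conversely, suppose that all rates are positive elements of an ordered field. The matrix-tree theorem gives $D(0)>0$, and then~\eqref{eq:T} gives
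\begin{equation}\label{eq:zero}
T_v(0)=1\qquad\text{and}\qquad a_o=H(0).
\end{equation}
Hence two positive parameter vectors with the same data have the same image under $\msc$.

\begin{example}
The mammillary model with edges $1\leftrightarrows j$ for $2\le j\le n$, and center $1$, has
\[
H=\sum_{j=2}^n \frac{k_{j1}k_{1j}}{s+k_{1j}} .
\]
Generic data determine the pairs $(k_{1j},k_{j1})$ up to order. There are $(n-1)!$ solutions, but each parameter has only $n-1$ values.
\end{example}

\subsection{Formal series}

Fix an infinite ordered list of variables. For a finite set $X=\{\xi_1,\dots,\xi_r\}$ of them, listed in order, let
\[
K_X:=\Q((\xi_1))\cdots((\xi_r))
\]
be the field of iterated Laurent series. A series is positive if its lowest nonzero coefficient is positive. A variable is \textbf{new} if it comes after all variables used so far. We need three standard facts.
\begin{enumerate}[label=(F\arabic*)]
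\item If $X\subseteq Y$, then $K_X$ is an ordered subfield of $K_Y$. A power series in new variables is positive if its constant term is.
\item Termwise differentiation gives derivations $\partial_\xi$, and only the rational numbers are killed by all of them. If $\xi\notin X$, then $\partial_\xi$ kills $K_X$, and so $\xi$ is transcendental over $K_X$.
\item (Formal implicit function theorem.) Consider a square system over $K_X$ that is rational in the unknowns and polynomial in some new variables $\eps$. A solution at $\eps=0$ with invertible Jacobian matrix is the constant term of a unique power series solution. In particular, simple roots of polynomials lift uniquely.
\end{enumerate}
For a nonzero polynomial $P(s)$, we write $\lc(P)$ for its leading coefficient and $\widehat P:=P/\lc(P)$.

\section{Results}\label{sec:results}

Define $\mu(h):=1$ for $1\le h\le4$, and for $h\ge5$ define
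\begin{equation}\label{eq:mu}
\mu(h):=\binom{h-3}{h_1}\mu(h_1)\mu(h_2),\qquad
h_1:=\Big\lfloor\frac{h-3}2\Big\rfloor,\quad h_2:=\Big\lceil\frac{h-3}2\Big\rceil .
\end{equation}
For instance, $\mu(5)=2$, $\mu(13)=1008$, and $\mu(29)>10^{13}$.

\begin{theorem}[Main result]\label{thm:main}
\leavevmode
\begin{enumerate}
\item In a strongly connected $n$-compartment model with one input and one output, a generically locally identifiable parameter has at most $n!\,(n-1)!$ values at almost every parameter vector. If there are no leaks, the bound improves to $((n-1)!)^2$.
\item For every $n\ge14$, there is a centered $n$-compartment model $\mathcal N_n$, with no nontrivial automorphism, in which every parameter is SLING. Moreover, for all $k^*$ in a nonempty open set $\Omega\subset\R_{>0}^{2n-2}$, the fiber $\msc^{-1}(\msc(k^*))$ contains
\[
\mu(n-9)^2~\ge~\frac{((n-1)!)^2}{81^n}
\]
positive vectors, any two of which differ in every coordinate.
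\end{enumerate}
\end{theorem}

Part~(1) is a routine application of B\'ezout's inequality, and we prove it first. Part~(2) occupies Sections~\ref{sec:prelim}--\ref{sec:model}.

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The nonconstant coefficients on the left side of the input-output equation have distinct degrees in $\{1,\dots,n\}$, and those on the right have distinct degrees in $\{1,\dots,n-1\}$. Without leaks, $\det A=0$, so degree $n$ does not occur. By B\'ezout's inequality~\cite{Heintz}, the number of irreducible components of a complex fiber of $\msc$ is at most the product of these degrees.

Let $k_e$ be generically locally identifiable. If $k_e$ were transcendental over the field generated by the coefficients, then $dk_e$ would lie outside the span of their differentials at almost every real point. By the constant rank theorem, $k_e$ would have infinitely many values at almost every point. Thus $k_e$ satisfies an identity $\sum_{j\le d}q_j(\msc)k_e^j=0$, with polynomials $q_j$ and $q_d(\msc)\not\equiv0$. Whenever $q_d(\msc(k^*))\ne0$, the function $k_e$ takes finitely many values on the complex fiber through $k^*$. It is therefore constant on each irreducible component, which gives the bound.
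\end{proof}

\subsection{Preliminaries}\label{sec:prelim}

We construct solutions over the fields $K_X$ and pass to real numbers only at the end.

\begin{definition}
A \textbf{packet} for a centered $n$-compartment model over $K=K_X$ is a finite family $(k^b)_{b\in B}$ of positive vectors in $K^{2n-2}$ such that
\begin{enumerate}
\item all $k^b$ have the same data $(D,N)$, and
\item the vectors $(\partial_\xi D,\partial_\xi N)$, for $\xi\in X$, span $K^{2n-2}$.
\end{enumerate}
A function of the parameters \textbf{separates} the packet if its values at the $k^b$, $b\in B$, are pairwise distinct.
\end{definition}

The chain rule gives
\begin{equation}\label{eq:chain}
J(k^b)\,\partial_\xi k^b=(\partial_\xi D,\partial_\xi N).
\end{equation}
So in a packet, each $J(k^b)$ is invertible, and for each $b$ the vectors $\partial_\xi k^b$ span $K^{2n-2}$.

\begin{lemma}[Passing to real rates]\label{lem:real}
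Suppose that a centered model has a packet of size $M\ge2$ that is separated by every parameter. Then for all $k^*$ in a nonempty open set of positive real vectors, $\msc^{-1}(\msc(k^*))$ contains $M$ positive vectors, any two of which differ in every coordinate. Also, every parameter is SLING.
\end{lemma}

\begin{proof}
Consider the assertion that there are $M$ positive vectors that have equal data, have invertible Jacobian matrices, and differ pairwise in every coordinate. It says that a finite system of polynomial equations and inequalities with integer coefficients is solvable. It holds in the real closure of $K$, and hence in $\R$ by the Tarski--Seidenberg principle~\cite{BCR}. By the inverse function theorem, the $M$ real solutions persist when the data are perturbed. This gives the open set, and shows that no parameter is generically globally identifiable.

Since $\det J\not\equiv0$, the $2n-2$ coefficients of the data are algebraically independent. So every parameter is algebraic over them, and is therefore generically locally identifiable.
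\end{proof}

\subsection{Networks whose solutions are visible from one vertex}

\begin{definition}
A \textbf{network} is a directed path $\sigma=v_0\to v_1\to\dots\to v_{h+1}=\tau$ together with some \textbf{chords} $v_i\to v_j$, where $j\ge i+2$. Vertices are ordered along the path, and $v_1,\dots,v_h$ are \textbf{interior}. A \textbf{weighting} assigns a scalar $a_v$ to each interior vertex and a scalar $x_e$ to each chord. We put $x_e=1$ on the other edges. For vertices $i\le j$, let
\[
W_{ij}(s):=\sum_{\text{paths }\gamma\text{ from }i\text{ to }j}\ \ \prod_{e\in\gamma}x_e\prod_{\substack{i<v<j\\ v\notin\gamma}}(s+a_v),
\qquad W:=W_{\sigma\tau}.
\]
\end{definition}

For a positive weighting, $\deg W_{ij}$ is the number of vertices skipped by a shortest path from $i$ to $j$.

Let $\A$ and $\T$ be disjoint sets of variables, where $|\A|$ is the number of interior vertices and $|\T|$ is the number of chords. A \textbf{solution} for $(\A,\T)$ is a positive weighting over $K_{\A\cup\T}$ in which $v\mapsto a_v$ is a bijection onto $\A$ and $W$ is a scalar multiple of
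\[
F_\T(s):=\prod_{t\in\T}(1+ts).
\]

\begin{example}
For the path $\sigma\to v\to\tau$ with the chord $\sigma\to\tau$, we have $W=1+x(s+a_v)$. The solution for $(\{\alpha\},\{t\})$ is $a_v=\alpha$ and $x=t/(1-\alpha t)$. The chord disappears at $t=0$. The next lemma extends this observation.
\end{example}

\begin{lemma}[Adding a chord]\label{lem:chord}
Fix a solution for $(\A,\T)$ of a network $\Gamma$, and put $K=K_{\A\cup\T}$ and $F=F_\T$. Let $e=(i\to j)$ be a chord whose addition lowers the distance from $\sigma$ to $\tau$ by exactly one, and let
\[
Q:=W_{\sigma i}\,W_{j\tau}\prod_{i<v<j}(s+a_v).
\]
Let $\eps$ be a variable that comes after $\A\cup\T$. Then $\Gamma+e$ has a solution for $(\A,\T\cup\{\eps\})$ with weights in $K[[\eps]]$, which at $\eps=0$ becomes the given solution with $x_e=0$.

Moreover, let $W^-$ be the polynomial $W$ of $\Gamma$ evaluated at the new weights. For $t\in\T$, the root of $W^-$ with constant term $z=-1/t$ is
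\begin{equation}\label{eq:shift}
z+\frac{\widehat Q(z)}{\widehat F'(z)}\,\eps+O(\eps^2),
\end{equation}
where $Q$ is evaluated at the given solution.
\end{lemma}

\begin{proof}
Let $m=|\T|$. The assumption on distances says that $\deg Q=m+1$. We keep the $a_v$ fixed and solve
\begin{equation}\label{eq:chord}
W^-+x_eQ=\lambda F\cdot(1+\eps s)
\end{equation}
for $\lambda$, $x_e$, and the $m$ old chord weights $x_f$. Comparing coefficients gives $m+2$ equations in $m+2$ unknowns. At $\eps=0$ we have the given solution, and there the columns of the Jacobian matrix are $-F$, $Q$, and the $\partial W/\partial x_f$.

Applying $\partial_t$ to the identity $W=\lambda F$ gives
\[
\sum_f(\partial_tx_f)\frac{\partial W}{\partial x_f}=(\partial_t\lambda)F+\lambda\frac{sF}{1+ts}.
\]
So the column span contains $F$ and all $sF/(1+ts)$. Evaluation at $0$ and at the points $-1/t$ shows that these form a basis of the polynomials of degree at most $m$. As $\deg Q=m+1$, the Jacobian matrix is invertible, and (F3) solves~\eqref{eq:chord}. The old weights remain positive by~(F1). The coefficients of $s^{m+1}$ give $x_e\lc(Q)=\lambda\lc(F)\,\eps$, so $x_e>0$.

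Finally, dividing~\eqref{eq:chord} by $\lambda\lc(F)$ shows that a root $\zeta$ of $W^-$ satisfies $\eps\widehat Q(\zeta)=\widehat F(\zeta)(1+\eps\zeta)$. The coefficient of $\eps$ in this equation yields~\eqref{eq:shift}.
\end{proof}

We now define networks $\Gamma_h$ with $h$ interior vertices and $h$ chords. Each has marked interior vertices $u$ and $w$, and contains the edges $\sigma\to u$, $w\to\tau$, and $\sigma\to\tau$.

\begin{definition}\label{def:gamma}
For $1\le h\le4$, the chords of $\Gamma_h$ are $\sigma\to v_2,\dots,\sigma\to v_{h+1}$, and the marks are $u=v_1$ and $w=v_h$. For $h\ge5$, take $h_1,h_2$ as in~\eqref{eq:mu} and form the series connection
\begin{equation}\label{eq:series}
\sigma\ \overset{\Gamma_{h_1}}{\Longrightarrow}\ u\ \longrightarrow\ c\ \longrightarrow\ w\ \overset{\Gamma_{h_2}}{\Longrightarrow}\ \tau .
\end{equation}
Thus $u$ is the last vertex of a copy of $\Gamma_{h_1}$, and $w$ is the first vertex of a copy of $\Gamma_{h_2}$. Let $u_1$ be the $u$-mark of the first copy and $w_2$ the $w$-mark of the second. We obtain $\Gamma_h$ by adding the chords
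\begin{equation}\label{eq:three}
u_1\to w_2,\qquad \sigma\to w_2,\qquad \sigma\to\tau .
\end{equation}
Its marks are the vertices $u$ and $w$ in~\eqref{eq:series}.
\end{definition}

The distance from $\sigma$ to $\tau$ in~\eqref{eq:series} is $4$. The chords~\eqref{eq:three}, added in order, lower it to $3$, $2$, and $1$.

\begin{example}
The network $\Gamma_5$ has chords $\sigma\to v_2$, $v_4\to\tau$, $v_1\to v_5$, $\sigma\to v_5$, and $\sigma\to\tau$. Its marks are $u=v_2$ and $w=v_4$.
\end{example}

To a positive weighting of $\Gamma_h$ we associate two monic polynomials of degree $h-1$:
\[
L:=\widehat W_{\sigma u}\prod_{u<v<\tau}(s+a_v),\qquad
R:=\widehat W_{w\tau}\prod_{\sigma<v<w}(s+a_v).
\]

\begin{proposition}[$\Gamma_h$]\label{prop:gamma}
Let $\A$ and $\T$ be sets of $h$ variables each, with all of $\A$ preceding all of $\T$. Then $\Gamma_h$ has $\mu(h)^2$ solutions for $(\A,\T)$ such that:
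\begin{enumerate}
\item their polynomials $L$ are pairwise distinct, and so are their polynomials $R$;
\item each $L$ and each $R$ splits over $K_{\A\cup\T}$, and none of their roots is a rational number or equals $-1/t$ with $t\in\T$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $h\le4$, start from the path without chords and apply Lemma~\ref{lem:chord} to the chords in the listed order. This gives one solution. All roots of its $L$ and $R$ have the form $-\alpha$ with $\alpha\in\A$.

Let $h\ge5$. Assign the last three variables of $\A$ to $u,c,w$, and put $P:=(s+a_u)(s+a_c)(s+a_w)$. Reserve the last three variables $\eps,\eps',\eps''$ of $\T$. Split the remaining variables as $\A_1\sqcup\A_2$ and $\T_1\sqcup\T_2$, with $|\A_i|=|\T_i|=h_i$. For $i=1,2$, choose one of the solutions of $\Gamma_{h_i}$ for $(\A_i,\T_i)$ given by induction. Call its polynomials $L_i$ and $R_i$, and put $K_i:=K_{\A_i\cup\T_i}$. There are $\mu(h)^2$ choices in all.

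The polynomial $W$ of~\eqref{eq:series} is the product $W_{\sigma u}W_{w\tau}$. So each choice gives a solution of~\eqref{eq:series} for $(\A,\T_1\cup\T_2)$. We add the chords~\eqref{eq:three} by Lemma~\ref{lem:chord}, using $\eps,\eps',\eps''$ in turn, and obtain a solution of $\Gamma_h$. We now verify the claims about $L$.

None of the three chords lies on a path from $\sigma$ to $u$ or from $w$ to $\tau$. For the first chord we have $W^-=W_{\sigma u}W_{w\tau}$ and $\widehat Q=L_1PR_2$. Hence, after that chord is added, the $h_1$ roots of $W_{\sigma u}$ are
\begin{equation}\label{eq:roots}
z+\frac{L_1(z)P(z)R_2(z)}{\widehat F_{\T_1\cup\T_2}'(z)}\,\eps+O(\eps^2),\qquad z=-1/t,\quad t\in\T_1 .
\end{equation}
The coefficient of $\eps$ is nonzero. Indeed, $P(z)\ne0$ is clear, $L_1(z)\ne0$ by induction, and $R_2(z)\ne0$ because $z$ is transcendental over $K_2$. These roots are simple, so they lift when the other two chords are added, and setting $\eps''=0$ and then $\eps'=0$ returns~\eqref{eq:roots}. The other roots of $L$ have the form $-\alpha$. This proves~(2) for $L$.

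For~(1), suppose that two choices give the same $L$, and mark the second choice with stars. Setting $\eps''$, $\eps'$, and $\eps$ to zero in turn takes $L$ to
\[
\prod_{t\in\T_1}(s+1/t)\cdot(s+a_c)(s+a_w)\prod_{\alpha\in\A_2}(s+\alpha).
\]
So both choices split the variables in the same way. They must then have the same roots~\eqref{eq:roots}, which means that
\begin{equation}\label{eq:product}
L_1(z)R_2(z)=L_1^*(z)R_2^*(z)\qquad\text{for all } z=-1/t,\ t\in\T_1 .
\end{equation}
By induction we can write $R_2/R_2^*=\prod_\zeta(s-\zeta)^{\nu_\zeta}$, with distinct $\zeta\in K_2\smallsetminus\Q$ and integers $\nu_\zeta$. For $\xi\in\A_2\cup\T_2$, the derivation $\partial_\xi$ kills $K_1$. Taking its logarithmic derivative in~\eqref{eq:product} gives
\[
\sum_\zeta\frac{\nu_\zeta\,\partial_\xi\zeta}{z-\zeta}=0 .
\]
Since $z$ is transcendental over $K_2$, every $\nu_\zeta\partial_\xi\zeta$ vanishes. By (F2), each $\zeta$ has a nonzero derivative for some such $\xi$. So all $\nu_\zeta$ vanish, and $R_2=R_2^*$.

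Now~\eqref{eq:product} says that $L_1$ and $L_1^*$, which have degree $h_1-1$, agree at $h_1$ points. Thus $L_1=L_1^*$. By induction, the two choices coincide.

The claims about $R$ follow by the same argument, with $W_{w\tau}$ in place of $W_{\sigma u}$ and with the roles of $(L_1,\A_1,\T_1)$ and $(R_2,\A_2,\T_2)$ exchanged.
\end{proof}

Let $\M_0$ be the model obtained from $\Gamma_h$ by adding the edge $\tau\to\sigma$ and taking $\tau$ as the center. It has $h+2$ compartments and $2h+2$ edges, so it is centered. Call an edge of $\Gamma_h$ \textbf{solitary} if no other edge has the same tail.

\begin{proposition}[$\M_0$]\label{prop:M0}
Let $\A,\T$ be as in Proposition~\ref{prop:gamma}, and let $\alpha_0,\kappa$ be new variables. Then $\M_0$ has a packet $(k^b)$ of size $\mu(h)^2$ with data
\[
D_0=\prod_{\alpha\in\A\cup\{\alpha_0\}}(s+\alpha),\qquad N_0=\kappa\prod_{t\in\T}(s+1/t),
\]
such that:
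\begin{enumerate}
\item $S_w$ separates the packet, and each $S_w(k^b)$ is coprime to $N_0$;
\item if an edge $e$ of $\M_0$ is not solitary, then for each $b$ there is a $t\in\T$ with $\partial_tk_e^b\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a solution from Proposition~\ref{prop:gamma} and put $a_\sigma:=\alpha_0$. We turn weights into rates by the usual diagonal rescaling (Doob's transform). For an edge $e=(i\to j)$ of $\Gamma_h$, and for the edge $\tau\to\sigma$, set
\[
k_{ji}:=x_e\,\frac{W_{j\tau}(0)}{W_{i\tau}(0)}\prod_{i\le v<j}a_v ,
\qquad\qquad
k_{\sigma\tau}:=\frac{\kappa}{D_0(0)\prod_{t\in\T}t}.
\]
These rates are positive. Sorting paths by their first edge gives
\[
W_{i\tau}=\sum_{e=(i\to j)}x_e\,W_{j\tau}\prod_{i<v<j}(s+a_v).
\]
At $s=0$, this shows that the rates leaving $i\neq\tau$ sum to $a_i$, so our two uses of that symbol agree. The same identity shows that the system~\eqref{eq:T} is solved by
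\[
T_i=\frac{W_{i\tau}(s)}{W_{i\tau}(0)}\prod_{i\le v<\tau}\frac{a_v}{s+a_v}.
\]
As $\Gamma_h$ is acyclic, $D=\prod_{v\ne\tau}(s+a_v)=D_0$. From $H=k_{\sigma\tau}T_\sigma$ we get $N=N_0$. The derivatives of the data span, because $D_0$ and $N_0$ have simple roots. So we have a packet. Since $S_w$ is a nonzero multiple of $(s+\alpha_0)R$, part~(1) follows from Proposition~\ref{prop:gamma}.

For~(2), fix $b$, and write $d$ for the gradient with respect to the $2h+2$ variables. By~\eqref{eq:chain}, the gradients $dk_f$ of the rates form a basis. Suppose that $\partial_tk_e=0$ for all $t\in\T$. Then
\[
dk_e=\lambda\,d\kappa+\sum_{v\ne\tau}\lambda_v\,da_v
\]
for some scalars $\lambda,\lambda_v$. Here $a_v$ is the sum of the rates leaving $v$, and $\kappa=k_{\sigma\tau}k_{\tau\sigma}$, since both are the coefficient of $s^{-1}$ in the expansion of $H$ at infinity.

If $e$ is an edge of $\Gamma_h$, then comparing coefficients of $dk_{\sigma\tau}$ gives $\lambda=0$, and it follows that $e$ is solitary. If $e=(\tau\to\sigma)$, then $\lambda\ne0$. The edge $\sigma\to\tau$ now gives $\lambda k_{\sigma\tau}+\lambda_\sigma=0$, while the edge $\sigma\to v_1$ gives $\lambda_\sigma=0$. This is a contradiction.
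\end{proof}

\subsection{Spreading the ambiguity}

In $\M_0$, the polynomial $S_w$ distinguishes all members of the packet, but an individual rate need not. A solitary edge, for instance, has at most $h+1$ possible rates. Two operations will remedy this.

\begin{definition}
Let $v$ be a compartment of a centered model, other than the center $o$. To \textbf{attach an ear at $v$} is to add two compartments $r,r'$ and the four edges $o\to r$, $r\to v$, and $r\leftrightarrows r'$. The resulting model is again centered.
\end{definition}

\begin{lemma}[Attaching an ear]\label{lem:ear}
Let $(k^b)$ be a packet over $K$ with data $(D,N)$, and suppose that the polynomials $S^b:=S_v(k^b)$ are pairwise distinct. Let $\beta_1,\beta_2,\eps_1,\eps_2$ be new variables. After an ear is attached at $v$, there is a packet with the same index set and with data given by
\begin{equation}\label{eq:newdata}
D^+=D\cdot(s+\beta_1)(s+\beta_2),\qquad
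\frac{N^+}{D^+}=\frac ND+\frac{\eps_1}{s+\beta_1}+\frac{\eps_2}{s+\beta_2}.
\end{equation}
Its rates $\tilde k^b$ on the old edges are power series in $\eps_1,\eps_2$ with constant term $k^b$. With $D(\cdot)$ and $N(\cdot)$ referring to the old model, we have $D(\tilde k^b)=D$, and the following hold.
\begin{enumerate}
\item Each of the four new parameters separates the new packet. So does every polynomial function of the old parameters that separated the old packet.
\item Let $z\in K$ be a simple root of $N$ that is not a root of any $S^b$. Then the roots $z^b$ of $N(\tilde k^b)$ with constant term $z$ are pairwise distinct.
\item Suppose that $S^b=gU^b$, where $g\in K[s]$ and the $U^b\in K[s]$ are pairwise coprime of degree $m$. Let $e$ be an old edge. Suppose that for each $b$ there is a variable $\xi$ with
\[
\partial_\xi D=0,\qquad \partial_\xi N\in g\cdot K[s]_{<m},\qquad \partial_\xi k_e^b\ne0 .
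\]
Then $k_e$ separates the new packet.
\end{enumerate}
\end{lemma}

\begin{proof}
The ear can be entered only from the center, so the equations~\eqref{eq:T} for the old compartments do not change. Solving those for $r$ and $r'$ shows that $D$ is replaced by $D\Pi$ and $H$ by $H+ET_v$, where
\[
\Pi=s^2+(k_{vr}+k_{r'r}+k_{rr'})s+k_{vr}k_{rr'},\qquad E=\frac{k_{ro}k_{vr}(s+k_{rr'})}{\Pi}.
\]
Given $\rho_1,\rho_2>0$, put $\theta=\rho_2/\rho_1$ and $a=(\beta_2+\theta\beta_1)/(1+\theta)$, and set
\begin{equation}\label{eq:earrates}
k_{ro}=\frac{\rho_1}{\beta_1}+\frac{\rho_2}{\beta_2},\qquad
k_{rr'}=a,\qquad k_{vr}=\frac{\beta_1\beta_2}{a},\qquad
k_{r'r}=\frac{(\beta_1-a)(a-\beta_2)}{a}.
\end{equation}
These rates are positive. They give $\Pi=(s+\beta_1)(s+\beta_2)$ and $E=\sum_i\rho_i/(s+\beta_i)$.

Write $y_i=-\beta_i$. We take $\rho_i=\eps_i/T_v(k;y_i)$, where $k$ is the unknown vector of old rates. Then~\eqref{eq:newdata} holds provided that
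\begin{equation}\label{eq:earsystem}
D(k)=D,\qquad N(k)+\eps_1P_1(k)+\eps_2P_2(k)=N,
\end{equation}
where $P_i(k)$ is the following polynomial in $s$, of degree less than $\deg D$:
\[
P_i(k):=\frac{1}{s-y_i}\left(\frac{D(k;y_i)}{S_v(k;y_i)}\,S_v(k;s)-D(k;s)\right).
\]
At $\eps_1=\eps_2=0$, the system~\eqref{eq:earsystem} has the solution $k^b$, with Jacobian matrix $J(k^b)$. So (F3) provides $\tilde k^b$. With $P^b:=P_1(k^b)$, we have
\begin{equation}\label{eq:firstorder}
\tilde k^b\equiv k^b-\eps_1J(k^b)^{-1}(0,P^b),\qquad N(\tilde k^b)\equiv N-\eps_1P^b \pmod{\eps_1^2,\ \eps_2}.
\end{equation}
Let $T^b:=S^b/D$. By~\eqref{eq:zero}, $T^b(y_i)$ is a power series in $\beta_i$ with constant term $1$. Hence $\rho_i>0$, and all rates are positive by (F1).

To check the spanning condition, note that the map $(D,N,\beta_1,\beta_2,\eps_1,\eps_2)\mapsto(D^+,N^+)$ has injective, hence invertible, differential. Indeed, a variation that fixes $D^+$ fixes its pairwise coprime monic factors $D$, $s+\beta_1$, and $s+\beta_2$. If it also fixes $N^+$, then it fixes $N,\eps_1,\eps_2$ by uniqueness of partial fractions. Thus we have a packet.

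(1) The claim about old parameters follows by taking constant terms. The coefficient of $\eps_1$ in $k_{ro}$ is $1/(\beta_1T^b(y_1))$. This determines $T^b$, and hence $b$, because $y_1$ is transcendental over $K$. Each of the other three rates in~\eqref{eq:earrates} is a power series in $\theta$ over $\Q(\beta_1,\beta_2)$ with nonzero linear coefficient. So it determines the lowest term of $\theta$, which is
\[
\frac{\eps_2}{\eps_1}\cdot\frac{T^b(y_1)}{T^b(y_2)}.
\]
Since $y_1,y_2$ are algebraically independent over $K$ and $T^b(0)=1$, this term also determines $T^b$.

(2) By~\eqref{eq:firstorder}, the coefficient of $\eps_1$ in $z^b$ is $P^b(z)/N'(z)$. It determines the nonzero ratio $S^b(z)/S^b(y_1)$, and therefore determines $S^b$ up to a scalar. The scalar is fixed by $S^b(0)=D(0)$.

(3) Suppose that $\tilde k_e^b=\tilde k_e^{b'}$ with $b\ne b'$. Then $k_e^b=k_e^{b'}$. Let $\ell$ be row $e$ of $J(k^b)^{-1}$. By~\eqref{eq:chain},
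\begin{equation}\label{eq:ell}
\ell(\partial_\xi D,\partial_\xi N)=\partial_\xi k_e^b\qquad\text{for every variable $\xi$ of $K$}.
\end{equation}
The arguments of $\ell$ here span, so $\ell$ is also row $e$ of $J(k^{b'})^{-1}$. Now~\eqref{eq:firstorder} gives $\ell(0,P^b-P^{b'})=0$. Up to a nonzero factor that does not involve $s$, the difference $P^b-P^{b'}$ equals
\[
g(s)\,\frac{U^b(s)U^{b'}(y_1)-U^{b'}(s)U^b(y_1)}{s-y_1}~=:~g(s)\sum_{j=0}^{m-1}B_j(s)\,y_1^j .
\]
The entries of $\ell$ lie in $K$, so $\ell(0,gB_j)=0$ for every $j$. The coefficients of the $B_j$ form the B\'ezout matrix of $U^b$ and $U^{b'}$, and the B\'ezout matrix of two coprime polynomials is invertible~\cite[Chapter~13]{LT}. So the $B_j$ are a basis of $K[s]_{<m}$. For the variable $\xi$ in the hypothesis, \eqref{eq:ell} now gives $\partial_\xi k_e^b=0$, a contradiction.
\end{proof}

\begin{lemma}[Moving the center]\label{lem:move}
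Given a centered model with center $o$, add a compartment $o'$, an edge $o'\to o$ with rate $p$, and an edge $o\to o'$ with rate $q$. Make $o'$ the center. Then, identically in the parameters,
\[
D^+=(s+q+a_o)D-N,\qquad N^+=pqD,\qquad S_v^+=qS_v\quad(v\ne o,o'),
\]
where $+$ refers to the new model and unmarked symbols to the old one. Taking $p$ and $q$ to be new variables extends every packet to a packet for the new model.
\end{lemma}

\begin{proof}
The formula for $D^+$ follows from~\eqref{eq:schur}. Equations~\eqref{eq:T} give $T_v^+=T_vT_o^+$ and $(s+q+a_o-H)T_o^+=q$, which yield the other two formulas. Since $a_o=N(0)/D(0)$, the new data are a rational function of $(p,q,D,N)$. This function has a rational inverse that is defined at our point: $D$ is the monic multiple of $N^+$, then $q=D^+(0)/D(0)$ and $p=\lc(N^+)/q$, and $-N$ is the remainder of $D^+$ on division by $D$. So its differential is invertible, and the spanning condition is preserved.
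\end{proof}

\subsection{Identifiability of \texorpdfstring{$\mathcal N_n$}{Nn}}\label{sec:model}

Let $n\ge14$ and $h=n-9$. Starting from $\M_0$, we define:
\begin{itemize}
\item $\M_1$, by attaching an ear at the mark $w$ of $\Gamma_h$;
\item $\M_2$, by then attaching an ear at $\sigma$;
\item $\M_3$, by then moving the center from $\tau$ to a new compartment $o'$;
\item $\mathcal N_n$, by then attaching another ear at $\sigma$ (this ear starts from $o'$).
\end{itemize}
The model $\mathcal N_n$ is centered and has $(h+2)+2+2+1+2=n$ compartments.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We carry the packet of Proposition~\ref{prop:M0} through the four operations, and show that in the end every parameter separates it. By Lemma~\ref{lem:ear}(1), the rates of each ear separate the packet as soon as they are introduced, and a parameter that separates continues to do so.

Write $U$ for the polynomial $S_\sigma$ of the model $\M_0$, viewed as a function of the rates on the edges of $\M_0$. In $\M_0$ we have the identity $N=k_{\sigma\tau}U$.

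\emph{The first ear.} By Proposition~\ref{prop:M0}(1), Lemma~\ref{lem:ear} applies at $w$, and part~(2) of the lemma applies to each of the $h$ roots of $N_0$. Let $U^b$ be the values of $U$ on the resulting packet for $\M_1$. They have degree $h$, and their roots are the lifts of the roots of $N_0$. Lifts of different roots have different constant terms, and lifts of the same root are distinct by Lemma~\ref{lem:ear}(2). So the $U^b$ are pairwise coprime.

\emph{The second ear.} In $\M_1$ we have $S_\sigma=gU^b$, where $g=(s+\beta_1)(s+\beta_2)$ comes from the first ear. By~\eqref{eq:newdata}, for $t\in\T$ the data of $\M_1$ satisfy
\[
\partial_tD=0,\qquad \partial_tN=g\,\partial_tN_0,\qquad \deg\partial_tN_0<h .
\]
Let $e$ be an edge of $\M_0$ that is not solitary. For each $b$, some $\partial_tk_e^b$ is nonzero, because its constant term in $\eps_1,\eps_2$ is nonzero by Proposition~\ref{prop:M0}(2). So Lemma~\ref{lem:ear}(3) shows that $k_e$ separates the packet for $\M_2$.

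\emph{The third ear.} Let $V$ be the set of vertices of $\Gamma_h$ other than $\tau$. For $v\in V$, the factor $s+a_v$ divides the polynomial $D$ of $\M_0$, $\M_1$, and $\M_2$, identically in the parameters. Attaching an ear preserves the old polynomial $D$, so each $a_v$ still has its original value in $\A\cup\{\alpha_0\}$.

By Lemma~\ref{lem:move}, the packet for $\M_3$ has
\[
N=pq\,g\,\bar g\,D_0\qquad\text{and}\qquad S_\sigma=q\,g\,\bar g\,U,
\]
where $\bar g$ is the quadratic factor from the second ear. The polynomial $S_\sigma$ separates this packet, because $U$ does. Each root of $D_0$ is a simple root of $N$. It is not a root of $S_\sigma$, since $U$ reduces to a nonzero multiple of $N_0$ when the $\eps$-variables of the second and then the first ear are set to zero. Thus Lemma~\ref{lem:ear}(2) applies to every root of $D_0$.

After the third ear is attached, $-a_v$ is the lift of one of these roots, because $s+a_v$ divides the polynomial $N$ of $\M_3$ identically. For $b\ne b'$, the two values of $-a_v$ are either lifts of different roots, or distinct lifts of the same root. So $a_v$ separates the final packet for every $v\in V$. The rate of a solitary edge is one of these $a_v$, so it separates as well.

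\emph{The last two edges.} It remains to consider $o'\leftrightarrows\tau$. Let $o'\to r$ be the first edge of the third ear. The sum $k_{\tau o'}+k_{ro'}=H(0)$ is constant on the packet. So is the product $k_{\tau o'}k_{o'\tau}$, which is the coefficient of $s^{-1}$ in the expansion of $H$ at infinity. Since $k_{ro'}$ separates the packet, so do $k_{\tau o'}$ and $k_{o'\tau}$.

The packet has size $\mu(n-9)^2\ge4$. Lemma~\ref{lem:real} now gives the set $\Omega$ and shows that every parameter is SLING.

\emph{Automorphisms.} An automorphism fixes $o'$, and hence its only in-neighbor $\tau$ and its other out-neighbor $r$. Of the two out-neighbors $r'$ and $\sigma$ of $r$, only $r'$ has an edge back to $r$, so both are fixed. The set $V$ consists of the vertices reachable from $\sigma$ without visiting $\tau$. It induces an acyclic graph with a Hamiltonian path, so it is fixed pointwise. The remaining two ears end at different vertices of $V$, so they are fixed too.

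\emph{Counting.} Let $\pi(h):=h!/\mu(h)$. We claim that $\pi(h)\le8^{h+1}/(h+3)^3$. This is checked directly for $h\le4$. For $h\ge5$, equation~\eqref{eq:mu} gives $\pi(h)=h(h-1)(h-2)\pi(h_1)\pi(h_2)$. Also $(h_1+3)(h_2+3)\ge(h+2)(h+4)/4$. By induction,
\[
\pi(h)~\le~8^{h+1}\left(\frac{h-1}{(h+2)(h+4)}\right)^3~\le~\frac{8^{h+1}}{(h+3)^3}.
\]
Hence $\mu(h)\ge(h+3)!/8^{h+1}$, and
\[
\mu(n-9)~\ge~\frac{(n-6)!}{8^{n-8}}~\ge~\frac{(n-1)!}{n^5\,8^{n-8}}~\ge~\frac{(n-1)!}{9^n}.
\]
The last step uses $n^5(8/9)^n\le\big(5/(e\ln(9/8))\big)^5<8^8$.
\end{proof}

\begin{remark}[Polynomial certificates]
Clemens \emph{et al.}\ prove identifiability of a parameter $k_e$ by exhibiting an identity $q_dk_e^d+\dots+q_0=0$, where the $q_j$ are polynomial functions that are constant on the fibers of $\msc$, and $q_d\not\equiv0$~\cite[Proposition~2.25]{CMSTW}. Their applications have $d\le n-1$. For each parameter of $\mathcal N_n$, every such identity has $d\ge\mu(n-9)^2$, as we see by evaluating at a point of $\Omega$ where $q_d\ne0$.
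\end{remark}

\subsection{Peripheral inputs and outputs}

In~\cite[Theorem~3.2]{CMSTW}, all generically globally identifiable parameters lie on the two edges at a peripheral compartment that carries the input or the output. These conclusions remain true when the rest of the star is replaced by $\mathcal N_n$, but they extend to no edge of $\mathcal N_n$.

\begin{proposition}
Let $n\ge14$, and let $o$ denote the center of $\mathcal N_n$. Add a compartment $*$, an edge $o\to*$ with rate $p$, and an edge $*\to o$ with rate $q$. Let the pair (input, output) be $(o,*)$, $(*,o)$, or $(*,*)$. Then $p$ is generically globally identifiable, and in the last two cases so is $q$. Each of the $2n-2$ parameters of $\mathcal N_n$ is SLING, and has at least $\mu(n-9)^2$ positive values at every point of $\Omega\times\R_{>0}^2$.
\end{proposition}

\begin{proof}
Let $\chi=\det(sI-A)$ and $D$ refer to $\mathcal N_n$. The left side of the new input-output equation is given by
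\[
(s+q)\chi+psD=(s+q)(\chi+pD)-pqD .
\]
In the three cases, the right side is given by $pD$, $qD$, and $\chi+pD$. These depend only on $(\chi,D,p,q)$, so the lower bound follows from Theorem~\ref{thm:main}(2).

Now let the parameters be generic. In the first case, the equation determines $p$, $D$, and $(s+q)\chi$, which leaves finitely many choices for $\chi$. In the second case, it determines $q$ and $D$; evaluating the left side at $s=-q$ then gives $p$, and hence $\chi$. In the third case, dividing the left side by the right gives the quotient $s+q$ and the remainder $-pqD$, and hence $q,p,D,\chi$. In all cases $(\chi,D)$ is known up to a finite set, so the parameters of $\mathcal N_n$ remain generically locally identifiable.
\end{proof}

\section{Discussion}\label{sec:discussion}

For a mammillary model with central input and output, local identifiability leaves a short list of candidates for each rate. Theorem~\ref{thm:main} shows that this depends on the graph. With the same numbers of compartments and edges, and with the same experiment, the list can be within an exponential factor of the B\'ezout bound for all rates at once. Neither positivity nor the absence of symmetry prevents this.

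Two limitations suggest further work. First, we have not optimized the constant $81$, and we do not determine the best constant for which Theorem~\ref{thm:main}(2) holds. Second, the positive solutions are guaranteed only on an open set, and our construction reaches this set through rates of very different magnitudes. Clemens \emph{et al.}\ suggest taking known ranges of the parameters into account~\cite[Remark~2.22]{CMSTW}. It would be useful to know whether every parameter of a locally identifiable model can still have factorially many values when all rates are confined to a fixed interval such as $[1,2]$.

\end{document}
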